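# A Short Proof of the Lee–Glynn Limit Theorem for Nested Monte Carlo: Discrete Conditioning Spaces

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the main limit theorem of Lee and Glynn for the nested Monte Carlo estimator of $\mathbb P(\mathbb E(X|Z)\le x)$, where $Z$ is discrete and the inner sample size is logarithmic in the budget. The hypotheses are theirs: continuous conditional distributions with all exponential moments, nondegeneracy at $x$, and an isolated smallest large deviations rate attained at finitely many outcomes. The original proof quotes the Bahadur–Rao and Lindeberg–Feller theorems. We use neither, and we need no Edgeworth expansion or local limit theorem in their place. The exact bias constant comes from one application of Lévy's continuity theorem. At the single critical value of the sampling rate, the published statement is false without a further condition on the sample size. We give a counterexample and a necessary and sufficient condition there, and prove all other cases as stated.

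Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics

General Terms: Theory

Additional Key Words and Phrases: Nested simulation, conditional expectation, exact large deviations

## 1. INTRODUCTION

Consider a real random variable $X$, a random element $Z$ with finite or countable range, and a threshold $x\in\mathbb R$. This article concerns the estimation of

$$\alpha=\mathbb P(\mathbb E(X|Z)\le x). \tag{1}$$

Such a probability arises, for instance, when $Z$ is a market scenario and $\mathbb E(X|Z)$ is the value of a portfolio in that scenario. The nested estimator draws $n$ scenarios, averages $m$ conditional samples of $X$ in each, and reports the fraction of averages that do not exceed $x$. We write $\alpha_1(c)$ for this estimator when the budget is $c\sim mn$.

For continuous $Z$, its best convergence rate is typically $c^{-1/3}$; see Gordy and Juneja [2010]. Lee and Glynn [2003] found a faster rate for discrete $Z$. Their main result, Theorem 2.2 of that article, assumes conditions A1–A6 below and involves two constants $\eta^*>0$ and $\gamma^*$. It asserts that

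$$\sqrt{\frac{c}{\log c}}\,(\alpha_1(c)-\alpha)\Rightarrow\sqrt{a\alpha(1-\alpha)}\;\mathrm N(0,1) \tag{2}$$

if $m\sim a\log c$ with $a\ge1/(2\eta^*)$, and that

$$e^{\eta^*m}\sqrt{\log c}\,(\alpha_1(c)-\alpha)\Rightarrow\frac{\gamma^*}{\sqrt a} \tag{3}$$

if $m=\lfloor a\log c\rfloor$ with $0<a<1/(2\eta^*)$. One correction is required. At $a=1/(2\eta^*)$, the limit (2) holds for $m=\lfloor a\log c\rfloor$, but it can fail for other plans with $m\sim a\log c$. We prove the theorem as stated for every other $a$, and determine exactly when it holds at this one.

The only earlier proof known to us is the original. It applies the Lindeberg–Feller theorem to a triangular array and obtains the bias from the theorem of Bahadur and Ranga Rao [1960]. Most of the difficulty lies in this second citation. After the change of measure of Cramér [1938], one must evaluate $\mathbb E f(T_m)$ asymptotically, where $T_m$ is a centered random walk and $f(s)=e^{-s}I(s>0)$. There are two standard ways to do so.

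The first integrates by parts against an Edgeworth expansion with remainder $o(m^{-1/2})$, which in turn rests on Esseen's smoothing inequality; see Dembo and Zeitouni [1998, Theorem 3.7.4]. The second goes through a local limit theorem of the type due to Shepp [1964] and Stone [1965]; see Chaganty and Sethuraman [1993]. One then has to pass from smooth test functions to intervals, pass from intervals to $f$, and control the tail of $f$ by a separate uniform estimate. The short treatment of the local limit theorem by dal Borgo et al. [2017, Section 2] uses a two-sided approximation theorem for the first of these steps.

Our argument has none of these steps. We multiply the law of $T_m$ by one explicit positive density $k$ whose Fourier transform has compact support, and apply the continuity theorem. This weighting device is borrowed from Breiman's proof of the local limit theorem [Breiman 1968, Chapter 10]; see also Durrett [2019, Section 3.5]. The observation that shortens the proof is that $k$ can be chosen with $f/k$ bounded. Weak convergence then handles the jump of $f$ and its tail together. The triangular array is removed by a familiar maneuver: we compare the estimator with the one that uses the exact conditional means.

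Section 2 contains the whole proof. Section 3 examines the critical sampling rate and gives the counterexample, and Section 4 closes with some remarks.

## 2. THE LIMIT THEOREM FOR A LOGARITHMIC INNER SAMPLING RATE

Beyond the central limit theorem (CLT) for independent and identically distributed (i.i.d.) variables and Slutsky's theorem, we use two textbook facts; see Billingsley [1995].

(a) *Fourier inversion.* If $w$ is even, continuous and integrable, and $k(s)=(2\pi)^{-1}\int w(t)e^{its}dt$ is integrable, then $\int e^{ius}k(s)\,ds=w(u)$ for all $u$.

(b) *Lévy's continuity theorem.* If the Fourier transforms of finite measures $\nu_m$ converge pointwise to that of a probability measure $\nu$, then $\int g\,d\nu_m\to\int g\,d\nu$ for every bounded measurable $g$ that is continuous $\nu$-almost everywhere. (The total masses tend to one, so this reduces to the case of probability measures.)

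We begin with the one analytic estimate that is needed. Its statement is classical.

**THEOREM 2.1.** *Let $T_m=Y_1+\cdots+Y_m$, where the $Y_j$ are i.i.d. without atoms, with mean zero and variance $v^2$, $0<v<\infty$. Put $f(s)=e^{-s}I(s>0)$. Then, as $m\to\infty$,*

$$v\sqrt{2\pi m}\;\mathbb E f(T_m)\to1 .$$

PROOF. Let $w(t)=(\max\{1-|t|,0\})^2$. Two integrations by parts give

$$k(s)\stackrel{\triangle}{=}\frac1{2\pi}\int w(t)e^{its}\,dt=\frac{2(s-\sin s)}{\pi s^3},\qquad k(0)=\frac1{3\pi}.$$

The function $k$ is continuous and strictly positive, and $k(s)\sim2/(\pi s^2)$ as $|s|\to\infty$. Hence $f/k$ is bounded, and continuous except at $0$. By (a), $k$ is a probability density with characteristic function $w$.

Let $\phi(t)=\mathbb E e^{itY_1}$, so that $\phi(t)=1-v^2t^2/2+o(t^2)$ as $t\to0$. For $t\ne0$ we have $|\phi(t)|<1$, since equality would confine $Y_1$ to a countable set. Thus $(1-|\phi(t)|)/t^2$ extends to a continuous, strictly positive function on $\mathbb R$. Given $u\in\mathbb R$, there is therefore a $\kappa>0$ such that

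$$|\phi(t)|\le1-\kappa t^2\le e^{-\kappa t^2}\qquad\text{for }|t|\le|u|+1. \tag{4}$$

Define $\nu_m(ds)=v\sqrt{2\pi m}\;k(s)\,\mathbb P(T_m\in ds)$. By Fubini's theorem and the substitution $t+u=r/\sqrt m$,

$$\int e^{ius}\nu_m(ds)=\frac{v\sqrt m}{\sqrt{2\pi}}\int w(t)\,\phi(t+u)^m\,dt=\frac v{\sqrt{2\pi}}\int w\Big(\frac r{\sqrt m}-u\Big)\,\phi\Big(\frac r{\sqrt m}\Big)^m dr .$$

The last integrand tends to $w(u)e^{-v^2r^2/2}$. It vanishes unless $|r|/\sqrt m\le|u|+1$, so by (4) it is dominated by $e^{-\kappa r^2}$. Consequently $\int e^{ius}\nu_m(ds)\to w(u)$ for every $u$. Now (b), with $g=f/k$, gives

$$v\sqrt{2\pi m}\;\mathbb E f(T_m)=\int\frac fk\,d\nu_m\to\int\frac{f(s)}{k(s)}\,k(s)\,ds=1.\qquad\square$$

We now return to (1). Let $S$ be the range of $Z$ and $p(z)=\mathbb P(Z=z)$. Write $\mathbb P_z$ and $\mathbb E_z$ for probability and expectation given $Z=z$, and put $\mu(z)=\mathbb E_zX$. Split $S$ into $\Gamma_+=\{z:\mu(z)>x\}$ and $\Gamma_-=\{z:\mu(z)\le x\}$. The first four hypotheses of Lee and Glynn require the following for every $z\in S$.

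A1. $M_z(\theta)\stackrel{\triangle}{=}\mathbb E_ze^{\theta(X-x)}$ is finite for all real $\theta$.

A2. $\mathbb P_z(X>x)>0$ if $z\in\Gamma_-$, and $\mathbb P_z(X\le x)>0$ if $z\in\Gamma_+$.

A3. $\mu(z)\ne x$.

A4. The distribution of $X$ under $\mathbb P_z$ is continuous.

We use A4 only in its weakest sense, the absence of atoms. No density is required.

By A2–A4, $X-x$ takes each sign with positive $\mathbb P_z$-probability. The smooth, strictly convex function $M_z$ therefore tends to infinity in both directions and has a unique minimizer $\theta_z$. Since $M_z'(0)=\mu(z)-x\ne0$, we have $M_z(\theta_z)<1$, with $\theta_z>0$ on $\Gamma_-$ and $\theta_z<0$ on $\Gamma_+$. The positive constants of Lee and Glynn are

$$\eta(z)=-\log M_z(\theta_z),\qquad\sigma_z=\sqrt{\frac{M_z''(\theta_z)}{M_z(\theta_z)}},\qquad\gamma(z)=\frac1{\sqrt{2\pi}\,\sigma_z|\theta_z|}.$$

Let $\bar X_m(z)$ be the average of independent draws $X_1(z),\dots,X_m(z)$ from $\mathbb P_z(X\in\cdot)$. Call $z$ *misclassified* if $I(\bar X_m(z)\le x)\ne I(\mu(z)\le x)$, and let $q_m(z)$ be the probability of this event. One identity yields both the bound of Chernoff [1952] and the Bahadur–Rao asymptotic for $q_m(z)$.

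**PROPOSITION 2.2.** *Under A1–A4, for each $z\in S$ we have $q_m(z)\le e^{-m\eta(z)}$ for all $m$, and $\sqrt m\,e^{m\eta(z)}q_m(z)\to\gamma(z)$ as $m\to\infty$.*

PROOF. Put $Y_j=\theta_z(X_j(z)-x)$ and $T_m=Y_1+\cdots+Y_m$. Since $T_m$ has no atoms, the sign of $\theta_z$ shows that $q_m(z)=\mathbb P(T_m>0)$ on both $\Gamma_+$ and $\Gamma_-$.

Under $\tilde{\mathbb P}$, let the $Y_j$ be i.i.d. with law $e^{y+\eta(z)}\,\mathbb P(Y_1\in dy)$. This is a probability law without atoms. Its mean is $\theta_zM_z'(\theta_z)/M_z(\theta_z)=0$ and its variance is $\theta_z^2\sigma_z^2$. Changing measure gives

$$q_m(z)=\tilde{\mathbb E}\big[e^{-T_m-m\eta(z)}I(T_m>0)\big]=e^{-m\eta(z)}\,\tilde{\mathbb E}f(T_m).$$

The bound follows from $f\le1$, and the limit follows from Theorem 2.1. $\square$

The two remaining hypotheses concern the smallest rate, $\eta^*=\inf_{z\in S}\eta(z)$.

A5. The set $B^*=\{z:\eta(z)=\eta^*\}$ is finite and not empty.

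A6. For some $\delta>0$, we have $\eta(z)\ge\eta^*+\delta$ whenever $z\notin B^*$.

In particular, $\eta^*>0$. Let $\varepsilon(z)=\pm1$ for $z\in\Gamma_\pm$, and set

$$\gamma^*=\sum_{z\in B^*}\varepsilon(z)p(z)\gamma(z).$$

To form the estimator, take i.i.d. copies $Z_1,\dots,Z_n$ of $Z$, each with its own conditionally independent inner sample, and let

$$\alpha(m,n)=\frac1n\sum_{i=1}^nI(\bar X_m(Z_i)\le x).$$

The errors caused by inner sampling are the i.i.d. variables

$$D_i=I(\bar X_m(Z_i)\le x)-I(\mu(Z_i)\le x).$$

Each $D_i$ equals $\varepsilon(Z_i)$ if $Z_i$ is misclassified, and zero otherwise. Hence the bias $b_m=\mathbb E\,\alpha(m,n)-\alpha$ and the second moment of $D_1$ satisfy

$$b_m=\mathbb ED_1=\sum_{z}\varepsilon(z)p(z)q_m(z),\qquad\mathbb ED_1^2=\sum_zp(z)q_m(z)\le e^{-\eta^*m}. \tag{5}$$

**PROPOSITION 2.3.** *Under A1–A6, $\sqrt m\,e^{\eta^*m}\,b_m\to\gamma^*$ as $m\to\infty$.*

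PROOF. Multiply the first sum in (5) by $\sqrt m\,e^{\eta^*m}$ and apply Proposition 2.2. The finitely many terms with $z\in B^*$ have a sum tending to $\gamma^*$. The others total at most $\sqrt m\,e^{-\delta m}$ in absolute value. $\square$

For a sampling plan $m=m(c)$, $n=n(c)$, put $\alpha_1(c)=\alpha(m,n)$ and

$$\Delta(c)=\eta^*m-\tfrac12\log c+\log\log c .$$

We can now prove the main result. All limits in it are taken as $c\to\infty$.

**THEOREM 2.4.** *Let A1–A6 hold, and let $mn/c\to1$ and $m\sim a\log c$ with $0<a<\infty$.*

(i) *If $a>1/(2\eta^*)$, then (2) holds.*

(ii) *If $a<1/(2\eta^*)$, then (3) holds.*

(iii) *If $a=1/(2\eta^*)$, then (2) holds if and only if $\sqrt n\,b_m\to0$. It is sufficient that $\Delta(c)\to+\infty$, as is the case for $m=\lfloor a\log c\rfloor$. When $\gamma^*\ne0$, the condition $\Delta(c)\to+\infty$ is also necessary.*

PROOF. Both $m$ and $n$ tend to infinity. By the definition of $D_i$,

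$$G_c\stackrel{\triangle}{=}\sqrt n\,(\alpha_1(c)-\alpha-b_m)=\frac1{\sqrt n}\sum_{i=1}^n\big(I(\mu(Z_i)\le x)-\alpha\big)+\frac1{\sqrt n}\sum_{i=1}^n(D_i-b_m). \tag{6}$$

The indicators in the first sum are i.i.d. Bernoulli($\alpha$) variables that do not depend on $m$. The second term has mean square at most $e^{-\eta^*m}\to0$, by (5). So the ordinary CLT gives $G_c\Rightarrow\sqrt{\alpha(1-\alpha)}\,\mathrm N(0,1)$. (If $\alpha\in\{0,1\}$, the first sum vanishes.)

Put $\lambda_c=\sqrt{n/m}\;e^{-\eta^*m}$. By Proposition 2.3,

$$\sqrt n\,(\alpha_1(c)-\alpha)=G_c+\sqrt n\,b_m=G_c+(\gamma^*+o(1))\lambda_c. \tag{7}$$

Since $c/\log c\sim an$, the limit (2) holds exactly when the deterministic shift $\sqrt n\,b_m$ tends to zero. Moreover,

$$\lambda_c\sim a^{-1}e^{-\Delta(c)},\qquad\Delta(c)=\big(a\eta^*-\tfrac12+o(1)\big)\log c. \tag{8}$$

Thus the shift tends to zero if $\Delta(c)\to+\infty$, and for $\gamma^*\neq0$ only then. This proves (i) and (iii), since $m=\lfloor(\log c)/(2\eta^*)\rfloor$ gives $\Delta(c)=\log\log c+O(1)$.

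In case (ii), (8) shows that $\lambda_c\to\infty$. Dividing (7) by $\lambda_c$ yields $\sqrt m\,e^{\eta^*m}(\alpha_1(c)-\alpha)\Rightarrow\gamma^*$, which is (3) because $m\sim a\log c$. $\square$

Part (ii) covers every plan with $m\sim a\log c$, so it is slightly more general than the original assertion. Also, (7) uses only $m,n\to\infty$ and no other property of the plan. If $n\to\infty$, $mn\sim c$ and $m/\log c\to\infty$, then $\lambda_c\to0$, and (7) gives Theorem 2.3 of Lee and Glynn [2003] as well.

The exact asymptotic in Proposition 2.2 cannot be avoided. The convergence of $G_c$ uses only the upper bound on $q_m(z)$. Given that convergence, part (ii) is equivalent to Proposition 2.3, which for constant $Z$ is the asymptotic itself. Any proof of the full theorem therefore proves this case of the Bahadur–Rao theorem.

## 3. BEHAVIOR AT THE CRITICAL SAMPLING RATE

The condition in Theorem 2.4(iii) does not appear in the published statement. The following example shows that it cannot be omitted.

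*Example 3.1.* We use the model of Lee and Glynn [2003, Example 4.1]. Here $x=0$, $Z$ is binomial$(10,0.4)$, and under $\mathbb P_z$ the variable $X$ is normal with mean $\mu(z)=z/2-2.3$ and variance one. Then $\theta_z=-\mu(z)$, $\sigma_z=1$ and $\eta(z)=\mu(z)^2/2$. Conditions A1–A6 hold, with

$$B^*=\{5\},\qquad\eta^*=\frac1{50},\qquad\gamma^*=\frac{5\,p(5)}{\sqrt{2\pi}}>0 .$$

For large $c$, choose

$$m=\lfloor25\log c-100\log\log c\rfloor,\qquad n=\lfloor c/m\rfloor .$$

This plan satisfies $mn\sim c$ and $m\sim a\log c$ with $a=25=1/(2\eta^*)$. However, $\Delta(c)=-\log\log c+O(1)$, so $\lambda_c\to\infty$. By (7), the left side of (2) tends to $+\infty$ in probability.

The gap in the original proof occurs just before its equation (13), where $c^{1/2-\eta^*m/\log c}/\log c$ is taken to tend to zero. At the critical rate the numerator is known only to be $c^{o(1)}$. In Example 3.1 it is of order $(\log c)^2$.

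Our proof also describes the transition. Under the hypotheses of Theorem 2.4(iii), suppose that $\Delta(c)\to d\in\mathbb R$. Then (7) and (8) give

$$\sqrt{\frac c{\log c}}\,(\alpha_1(c)-\alpha)\Rightarrow\sqrt{a\alpha(1-\alpha)}\;\mathrm N(0,1)+\frac{\gamma^*e^{-d}}{\sqrt a}.$$

## 4. CONCLUDING REMARKS

Both regimes of the theorem follow from the expansion (7). Its random part is a binomial fluctuation, up to a negligible error, and its deterministic part is evaluated by a single Fourier integral. Two matters are settled here only in part.

*Issue 1.* Lee and Glynn ask what happens when A5 or A6 fails. Suppose only that A1–A4 hold and $\eta^*>0$. If $mn\sim c$, $m\sim a\log c$ and $m\ge(\log c)/(2\eta^*)-O(1)$, then (5) gives

$$\sqrt n\,|b_m|\le\sqrt n\,e^{-\eta^*m}=O\big((\log c)^{-1/2}\big).$$

Hence (6) still yields (2), without any use of Theorem 2.1. We have not treated the case $\eta^*=0$, or the analogue of (3) without A5 and A6.

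*Issue 2.* When $\gamma^*=0$, the leading contributions of $\Gamma_+$ and $\Gamma_-$ to the bias cancel. The criterion $\sqrt n\,b_m\to0$ remains exact. Turning it into an explicit necessary and sufficient condition on $m$ would require finer information about $b_m$ than Proposition 2.3 provides.
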